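# Directionwise ℓ-stability and Calmness of the Clarke Subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract.** For continuous functions on a Banach space, ℓ-stability at a point is known to be equivalent to strict differentiability together with calmness of the Clarke subdifferential. We prove that, for lower semicontinuous functions on a normed space, it suffices to have the ℓ-stability estimate in each direction of a symmetric thick set, with a constant and a neighbourhood that depend on the direction. No other symmetric set of directions suffices. This follows from a description of all pairs, formed by a value of the subdifferential and a set of directions, for which one-sided estimates of this kind force calmness. The value has to be a polytope. We also determine the admissible symmetric sets of directions for functions with the Baire property and for arbitrary functions, and we describe the ℓ-stable functions without assuming continuity.

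2020 *Mathematics Subject Classification.* 49J52, 49J50, 49J53, 46B20, 52A07.

*Key words and phrases.* ℓ-stable function, Clarke subdifferential, calmness, Dini derivative, uniform boundedness, thick set, polytope.

## 1. Introduction and preliminaries

Many second-order optimality conditions for $C^{1,1}$ functions survive when the Lipschitz property of the gradient is replaced by an estimate at the reference point alone. Two classes of functions have been built on this observation. D. Bednařík and K. Pastor [3] introduced the ℓ-stable functions by means of the lower Dini derivative, and M. Sama [16] introduced the class $\mathcal F(x)$ by means of the Clarke subdifferential. We fix the notation before defining them.

Unless stated otherwise, $X\neq\{0\}$ is a real normed space, not necessarily complete, with dual $X^*$ and unit sphere $S_X$. The closed unit balls are $B_X$ and $B_{X^*}$, and $U(x;r)$ is the open ball with centre $x$ and radius $r$. A property holds *near* $x$ if it holds on some ball $U(x;r)$. A set $H\subset X$ is *symmetric* if $H=-H$.

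Let $\mathcal C(X^*)$ be the family of nonempty, bounded, convex, weak* closed subsets of $X^*$. For $C\in\mathcal C(X^*)$ put $\sigma_C(h)=\max_{a\in C}\langle a,h\rangle$. If $d\ge0$, then $C+dB_{X^*}$ is convex and weak* compact, so the separation theorem gives

$$
\operatorname{dist}(x^*,C)\le d\iff x^*\in C+dB_{X^*}\iff \langle x^*,h\rangle\le\sigma_C(h)+d\|h\|\quad\forall\,h\in X. \tag{1.1}
$$

For $f\colon X\to\mathbb R$ the lower Dini derivative and the Clarke derivative are

$$
f^\ell(y;h)=\liminf_{t\downarrow0}\frac{f(y+th)-f(y)}t,\qquad
f^\circ(y;h)=\limsup_{z\to y,\ t\downarrow0}\frac{f(z+th)-f(z)}t .
$$

If $f$ is Lipschitz near $y$, the Clarke subdifferential $\partial f(y)$ is the member of $\mathcal C(X^*)$ with support function $f^\circ(y;\cdot)$, and

$$
-f^\circ(y;-h)\le f^\ell(y;h)\le f^\circ(y;h). \tag{1.2}
$$

Such a function is *regular* at $y$ if $f^\ell(y;\cdot)=f^\circ(y;\cdot)$. A convex Lipschitz function is regular everywhere, and its Clarke subdifferential is the subdifferential of convex analysis. These facts [6, Chapter 2] do not depend on completeness.

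**Definition 1.1.** Let $f$ be Lipschitz near $x$. The map $\partial f$ is *calm* at $x$ if there is $M\ge0$ such that

$$
\partial f(y)\subset\partial f(x)+M\|y-x\|B_{X^*}\quad\text{for all } y \text{ near } x.
$$

We write $f\in\mathcal F(x)$ if $f$ is Lipschitz near $x$, $\partial f$ is calm at $x$, and $\partial f(x)$ is a singleton.

On a Banach space this is the class of Sama, because $f$ is strictly differentiable at $x$ in the sense of [6] exactly when it is Lipschitz near $x$ and $\partial f(x)$ is a singleton [6, Propositions 2.2.1 and 2.2.4].

**Definition 1.2.** A function $f\colon X\to\mathbb R$ is *ℓ-stable at $x$ in the direction* $h\in X$ if $f^\ell(x;h)$ is finite and there are $K_h\ge0$ and $\delta_h>0$ such that

$$
|f^\ell(y;h)-f^\ell(x;h)|\le K_h\|y-x\|,\quad\forall\,y\in U(x;\delta_h). \tag{1.3}
$$

It is *ℓ-stable at* $x$ if this holds for all $h\in S_X$ with one constant $K$ and one radius $\delta$. Omitting the absolute value in (1.3), we obtain the two corresponding notions of *upper ℓ-stability*.

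The uniform two-sided notion is the one from [3]. For its properties and its use in optimization see [4, 5, 8, 12, 14]. In finite dimension an ℓ-stable function is continuous near the point [5], and ℓ-stability at $x$ is equivalent to $f\in\mathcal F(x)$ [2]. On a normed space, a function that is continuous near $x$ and ℓ-stable at $x$ is strictly differentiable there [14]. The earlier result closest to ours is the following theorem of Pastor.

**Theorem 1.3.** [15, Theorem 2.2] *On a Banach space, a function that is continuous near $x$ belongs to $\mathcal F(x)$ if and only if it is ℓ-stable at $x$.*

To obtain calmness, Theorem 1.3 uses continuity and a two-sided estimate that is uniform over all directions. We will determine how far these assumptions can be reduced. The answer involves two notions from outside nonsmooth analysis.

**Definition 1.4.** A subset $H$ of a normed space $Z$ is *thick* in $Z$ if every sequence in $Z^*$ that is bounded at each point of $H$ is norm bounded. We call $H$ *positively thick* in $Z$ if every sequence in $Z^*$ that is bounded from above at each point of $H$ is norm bounded.

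Thickness goes back to M. I. Kadets and V. P. Fonf [10]. We use the equivalent form given by O. Nygaard [13, Theorem 2.2]. For symmetric sets the two notions coincide. A set is thick if and only if its linear span is thick, and nonmeagre sets are thick [13, Lemma 2.3]. In particular, the unit sphere of a Banach space is thick. If $Z=\{0\}$, then every subset of $Z$, including the empty one, is positively thick.

A *polytope* is the convex hull of a nonempty finite set. A *facet* of a polytope of dimension $d\ge1$ is a face of dimension $d-1$, and a singleton has no facets. A vector $h\in X$ *exposes* the face $\{a\in C;\ \langle a,h\rangle=\sigma_C(h)\}$ of $C\subset X^*$. We need the following result of T. Banakh and I. Hetman.

**Theorem 1.5.** [1, Theorem 1.1] *Let $C$ be a closed convex subset of a complete linear metric space $Z$. If $C$ is not a finite intersection of closed half-spaces of its closed linear span, then there is an infinite set $A\subset Z\setminus C$ such that the segment $[a,b]$ meets $C$ for all distinct $a,b\in A$.*

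In an infinite-dimensional space, a nonempty finite intersection of half-spaces contains a line. Hence Theorem 1.5, with $Z=X^*$, applies to every $C\in\mathcal C(X^*)$ that is not a polytope.

Our main result is Theorem 2.4. It characterizes the pairs $(C,H)$ for which separate upper estimates $f^\ell(y;h)\le\sigma_C(h)+K_h\|y-x\|$, $h\in H$, force a lower semicontinuous function to be Lipschitz near $x$ and to satisfy $\partial f(y)\subset C+M\|y-x\|B_{X^*}$ there.

Section 3 concerns the class $\mathcal F(x)$. Theorem 3.1 removes continuity and completeness from Theorem 1.3: the ℓ-stable functions are exactly the sums of a member of $\mathcal F(x)$ and a possibly discontinuous linear functional. Theorem 3.2 shows that, for a symmetric set $H$, ℓ-stability in each direction of $H$ implies $f\in\mathcal F(x)$

- for all lower semicontinuous $f$ exactly when $H$ is thick;
- for all $f$ with the Baire property exactly when $\operatorname{span}H$ is nonmeagre;
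- for all $f$ exactly when $\dim X<\infty$ and $\operatorname{span}H=X$.

Section 4 contains a consequence for local minimizers and some examples.

## 2. Calmness from single directions

We write $\rho(y,z)=\max\{\|y-x\|,\|z-x\|\}$, where $x$ is the reference point. Part (i) of the first lemma is the classical mean value inequality for Dini derivatives (compare [4, Lemma 1]). We include the proof because we do not assume continuity.

**Lemma 2.1.** *Let $f\colon X\to\mathbb R$, $U=U(x;\delta)$, $h\in X$, $c\in\mathbb R$ and $K\ge0$.*

(i) *Suppose that $f^\ell(y;h)\le c+K\|y-x\|$ for all $y\in U$ and that $f$ is lower semicontinuous on every segment in $U$ parallel to $h$. Then*
$$
f(y+th)-f(y)\le t\big(c+K\rho(y,y+th)\big)
$$
*whenever $t\ge0$ and $y,y+th\in U$. If $f$ is Lipschitz on $U$, then also $f^\circ(y;h)\le c+K\|y-x\|$ for all $y\in U$.*

(ii) *Suppose that $|f^\ell(y;h)-c|\le K\|y-x\|$ for all $y\in U$ and that $f^\ell(\cdot\,;-h)$ is bounded on $U$. Then*
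$$
|f(y+th)-f(y)-tc|\le K|t|\,\rho(y,y+th)
$$
*whenever $t\in\mathbb R$ and $y,y+th\in U$.*

*Proof.* (i) Put $\varphi(s)=f(y+sh)$ and take $c'>c+K\rho(y,y+th)$. By convexity of the norm, the lower right derivative of $\varphi$ is less than $c'$ on $[0,t]$. The set $\{s\in[0,t];\ \varphi(s)\le\varphi(0)+c's\}$ is closed and contains $0$. The bound on the derivative shows that its largest element cannot be less than $t$. Letting $c'$ decrease, we get the first inequality. The second follows from it by the definition of $f^\circ$.

(ii) Since $f^\ell(y;\pm h)>-\infty$ on $U$, the function $f$ is lower semicontinuous on the segments in $U$ parallel to $h$. Both $f^\ell(\cdot\,;h)$ and $f^\ell(\cdot\,;-h)$ are bounded from above on $U$, so (i) shows that $f$ is Lipschitz on these segments. Moreover,
$$
(-f)^\ell(y;h)\le-f^\ell(y;h)\le-c+K\|y-x\|,\quad\forall\,y\in U.
$$
Thus (i) applies to both $f$ and $-f$, which gives the assertion for $t\ge0$. For $t<0$ interchange $y$ and $y+th$. □

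The separation argument in the next proof is a one-sided version of the one behind [13, Theorem 2.2].

**Lemma 2.2.** *Let $H$ be positively thick in $X$, and let $f\colon X\to\mathbb R$ be lower semicontinuous near $x$. Suppose that for each $h\in H$ the function $f^\ell(\cdot\,;h)$ is bounded from above on some neighbourhood of $x$, which may depend on $h$. Then $f$ is Lipschitz near $x$.*

*Proof.* Let $x=0$. The sets
$$
H_n=\{h\in H;\ \|h\|\le n\ \text{ and }\ f^\ell(y;h)\le n\ \ \forall\,y\in U(0;2/n)\}
$$
increase, and their union is $H$. Let $D_n$ be the closed convex hull of $H_n\cup\{0\}$.

We claim that $n^{-1}B_X\subset D_n$ for some $n$. Otherwise, for each $n$ there is $z_n\notin D_n$ with $\|z_n\|\le1/n$. As $0\in D_n$, separation gives $z_n^*\in X^*$ with $z_n^*\le1$ on $D_n$ and $\langle z_n^*,z_n\rangle>1$. This sequence is bounded from above at each point of $H$, while $\|z_n^*\|>n$. That contradicts positive thickness.

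The inclusion persists when $n$ increases, so we may also assume that $f$ is lower semicontinuous on $U(0;2/n)$. Let $\|y\|<1/n$ and $0\le t\le1/n^2$. Consider $v=\sum_{j=1}^k\lambda_jh_j$, where $h_j\in H_n$, $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$. The polygonal line with vertices $y+t\sum_{j\le i}\lambda_jh_j$, $i=0,\dots,k$, lies in $U(0;2/n)$. Applying Lemma 2.1(i) to each of its sides, we obtain
$$
f(y+tv)\le f(y)+nt. \tag{2.1}
$$
By lower semicontinuity, (2.1) holds for all $v\in D_n$.

For distinct $y,z\in U(0;1/(2n^3))$ take $t=n\|z-y\|$ and $v=(z-y)/t$. Then $t<1/n^2$ and $v\in D_n$, so $f(z)-f(y)\le n^2\|z-y\|$. □

The counterexamples needed for the main theorem come from one construction.

**Lemma 2.3.** *Let $C\in\mathcal C(X^*)$, $H\subset X$, $x_n^*\in X^*\setminus C$ and $r_n>0$, and put $d_n=\operatorname{dist}(x_n^*,C)$. Suppose that*
$$
d_n\to0,\qquad \frac{r_n}{d_n}\to0,\qquad \sup_n\frac{\langle x_n^*,h\rangle-\sigma_C(h)}{r_n}<+\infty\quad\forall\,h\in H. \tag{2.2}
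$$
*Then the function*
$$
f(y)=\max\Big\{\sigma_C(y),\ \sup_n\big(\langle x_n^*,y\rangle-d_nr_n\big)\Big\}
$$
*is convex and Lipschitz, $\partial f(0)=C$, and $f$ is upper ℓ-stable at $0$ in each direction $h\in H$. The map $\partial f$ is not calm at $0$.*

*Proof.* Write $\sigma=\sigma_C$. The sequence $\{x_n^*\}$ is bounded, so $f$ is finite, convex and Lipschitz. By (1.1),
$$
\langle x_n^*,y\rangle-d_nr_n\le\sigma(y)+d_n(\|y\|-r_n).
$$
Therefore, on a ball $U(0;r)$, the indices with $r_n\ge r$ can be omitted from the definition of $f$, and
$$
\sigma(y)\le f(y)\le\sigma(y)+\|y\|\sup\{d_n;\ r_n<r\},\quad\forall\,y\in U(0;r).
$$
The last supremum tends to $0$ as $r\downarrow0$. Hence $f(0)=0$ and $f^\ell(0;\cdot)=\sigma$, so $\partial f(0)=C$.

Let $h\in H$, and let $K_h\ge0$ be an upper bound for the supremum in (2.2). If $t>0$ and $y,y+th\in U(0;r)$, then $\sigma$ and each affine function with $r_n<r$ increase by at most $t(\sigma(h)+K_hr)$ between $y$ and $y+th$. The same is then true of $f$. Letting $t\downarrow0$ and then $r\downarrow\|y\|$, we get
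$$
f^\ell(y;h)\le\sigma(h)+K_h\|y\|,\quad\forall\,y\in X.
$$

Finally, suppose that $\partial f$ is calm at $0$ with a constant $M$. For $y$ near $0$ and $y^*\in\partial f(y)$, convexity gives
$$
f(y)\le\langle y^*,y\rangle\le\sigma(y)+M\|y\|^2 .
$$
By (1.1) there are $e_n\in S_X$ with $\langle x_n^*,e_n\rangle-\sigma(e_n)>d_n/2$. The points $y_n=4r_ne_n$ tend to $0$, so for large $n$
$$
d_nr_n<\langle x_n^*,y_n\rangle-d_nr_n-\sigma(y_n)\le f(y_n)-\sigma(y_n)\le16Mr_n^2 .
$$
This contradicts $r_n/d_n\to0$. □

**Theorem 2.4.** *Let $X$ be a normed space, $x\in X$, $C\in\mathcal C(X^*)$ and $H\subset X$. Let $N$ be the closed subspace of those $h\in X$ for which $\langle\cdot\,,h\rangle$ is constant on $C$. The following are equivalent.*

(a) *Whenever $f\colon X\to\mathbb R$ is lower semicontinuous near $x$ and for each $h\in H$ there are $K_h\ge0$ and $\delta_h>0$ with*
$$
f^\ell(y;h)\le\sigma_C(h)+K_h\|y-x\|,\quad\forall\,y\in U(x;\delta_h), \tag{2.3}
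$$
*the function $f$ is Lipschitz near $x$ and there is $M\ge0$ such that*
$$
\partial f(y)\subset C+M\|y-x\|B_{X^*}\quad\text{for all } y \text{ near } x. \tag{2.4}
$$

(b) *Whenever a convex Lipschitz function $f\colon X\to\mathbb R$ with $\partial f(x)=C$ is upper ℓ-stable at $x$ in each direction $h\in H$, the map $\partial f$ is calm at $x$.*

(c) *The set $C$ is a polytope, each facet of $C$ is exposed by some $h\in H$, and $H\cap N$ is positively thick in $N$.*

*Proof.* We take $x=0$ and write $\sigma=\sigma_C$. A function as in (b) satisfies $f^\ell(0;\cdot)=\sigma$, so (a) implies (b).

None of the three conditions changes if $C$ is replaced by $C-a$ with $a\in X^*$, since $f$ can be replaced by $f-a$. Whenever $C$ is a polytope, we therefore assume that $0$ lies in its relative interior. Then
$$
\sigma(h)=0\ \text{ for } h\in N,\qquad \sigma(h)>0\ \text{ for } h\notin N, \tag{2.5}
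$$
and the annihilator of $N$ is the finite-dimensional space $E=\operatorname{span}C$. The rest of the proof has three steps.

*Step 1. An error bound.* Assume (c). Let $h_1,\dots,h_m\in H$ expose the facets of $C$, with $m=0$ if $C=\{0\}$. Then $\sigma(h_i)>0$ and
$$
C=\{e\in E;\ \langle e,h_i\rangle\le\sigma(h_i),\ i=1,\dots,m\}.
$$
For $x^*\in X^*$ put
$$
\alpha(x^*)=\|x^*|_N\|,\qquad \beta(x^*)=\max\big(\{0\}\cup\{\langle x^*,h_i\rangle-\sigma(h_i);\ 1\le i\le m\}\big).
$$
We show an estimate of Hoffman type (compare [9]): there is $\gamma>0$ such that
$$
\operatorname{dist}(x^*,C)\le\gamma\big(\alpha(x^*)+\beta(x^*)\big),\quad\forall\,x^*\in X^*. \tag{2.6}
$$
Let $w\in X^*$ be an extension of $x^*|_N$ with $\|w\|=\alpha(x^*)$. Then $e=x^*-w$ belongs to $E$. Put
$$
\tau=\max_{1\le i\le m}\frac{\beta(x^*)+\alpha(x^*)\|h_i\|}{\sigma(h_i)},
$$
with $\tau=0$ if $m=0$. We have $\langle e,h_i\rangle\le(1+\tau)\sigma(h_i)$ for all $i$, and so $e/(1+\tau)\in C$. It follows that
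$$
\operatorname{dist}(x^*,C)\le\alpha(x^*)+\tau\max_{a\in C}\|a\|,
$$
which proves (2.6).

*Step 2. (c) implies (a).* If a sequence in $X^*$ is bounded from above at each point of $H$, then $\beta$ is bounded along it. So is $\alpha$, because $H\cap N$ is positively thick in $N$. By (2.6) the sequence is norm bounded. Thus $H$ is positively thick in $X$.

Let $f$ be lower semicontinuous near $0$ and satisfy (2.3). By Lemma 2.2 it is Lipschitz on some ball $U(0;\delta)$. Lemma 2.1(i) then gives, for every $h\in H$,
$$
\langle y^*,h\rangle\le\sigma(h)+K_h\|y\|\quad\text{if } \|y\|<\min\{\delta,\delta_h\} \text{ and } y^*\in\partial f(y). \tag{2.7}
$$
Suppose that (2.4) fails for every $M$. Then there are $y_k\to0$ and $y_k^*\in\partial f(y_k)$ with $\operatorname{dist}(y_k^*,C)>k\|y_k\|$. Since $y_k=0$ is not excluded, we choose numbers $s_k>\|y_k\|$ that still satisfy
$$
\operatorname{dist}(y_k^*,C)>ks_k. \tag{2.8}
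$$
By (2.7), for each fixed $h\in H$ the sequence $(\langle y_k^*,h\rangle-\sigma(h))/s_k$ is bounded from above. Taking $h=h_1,\dots,h_m$, we see that $\beta(y_k^*)/s_k$ is bounded. Taking $h\in H\cap N$ and using (2.5) and positive thickness, we see that $\alpha(y_k^*)/s_k$ is bounded. Now (2.6) contradicts (2.8).

*Step 3. (b) implies (c).* Suppose that (c) fails. By Lemma 2.3 it is enough to find $x_n^*\notin C$ and $r_n>0$ satisfying (2.2). There are three cases.

*Case 1: $C$ is not a polytope.* Theorem 1.5 gives distinct points $b_n\in X^*\setminus C$ such that $[b_n,b_k]$ meets $C$ whenever $n\ne k$. For a given $h\in X$, the inequality $\langle b_n,h\rangle>\sigma(h)$ holds for at most one $n$, because it defines a convex set disjoint from $C$. Fix $a\in C$. By continuity of the distance we can choose $x_n^*\in[a,b_n]$ with $0<d_n<1/n$. For each $h$ we then have $\langle x_n^*,h\rangle\le\sigma(h)$ for all but at most one $n$. Hence (2.2) holds with $r_n=d_n/n$.

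*Case 2: $C$ is a polytope with a facet $F$ that no $h\in H$ exposes.* Take $b$ in the relative interior of $F$, and put $x_n^*=(1+1/n)b$ and $r_n=d_n/n$. As $0$ is in the relative interior of $C$ and $b$ is not, we have $x_n^*\notin C$. Clearly $d_n\to0$.

Let $h\in H$. If $\langle b,h\rangle<\sigma(h)$, then $\langle x_n^*,h\rangle<\sigma(h)$ for large $n$. If $\langle b,h\rangle=\sigma(h)$, then the face exposed by $h$ contains $b$, and therefore contains $F$. This face is different from $F$, so it is $C$. Thus $h\in N$ and $\langle x_n^*,h\rangle=0=\sigma(h)$. Again (2.2) holds.

*Case 3: $C$ is a polytope and $H\cap N$ is not positively thick in $N$.* There are $z_n^*\in N^*$, bounded from above at each point of $H\cap N$, with $0<\lambda_n:=\|z_n^*\|\to+\infty$. Extend them to $X$ with the same norms, and put $r_n=\lambda_n^{-2}$ and $x_n^*=r_nz_n^*$. Since $0\in C$ and all members of $C$ vanish on $N$, we have $d_n=1/\lambda_n$. So $d_n\to0$ and $r_n/d_n\to0$.

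For $h\in H\cap N$ the quotient in (2.2) equals $\langle z_n^*,h\rangle$, which is bounded from above. For $h\notin N$ it is negative for large $n$, because $x_n^*\to0$ and $\sigma(h)>0$. □

On a Banach space the choice $H=S_X$ gives a form of Theorem 1.3 in which $f$ need not be differentiable at $x$.

**Corollary 2.5.** *Let $X$ be a Banach space, and let $f\colon X\to\mathbb R$ be lower semicontinuous near $x$.*

(i) *The function $f$ is upper ℓ-stable at $x$ if and only if it is Lipschitz near $x$, regular at $x$, and $\partial f$ is calm at $x$.*

(ii) *If $f$ is upper ℓ-stable at $x$ in each direction $h\in S_X$, then it is Lipschitz near $x$ and regular at $x$. If, in addition, $\partial f(x)$ is a polytope, then $\partial f$ is calm at $x$.*

*For every $C\in\mathcal C(X^*)$ that is not a polytope, there is a convex Lipschitz function $f$ with $\partial f(x)=C$ which is upper ℓ-stable at $x$ in each direction, although $\partial f$ is not calm at $x$.*

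*Proof.* Let $f$ be upper ℓ-stable at $x$ in each direction $h\in S_X$. By Lemma 2.2 it is Lipschitz on a ball $U(x;\delta)$, and Lemma 2.1(i) gives
$$
f^\circ(y;h)\le f^\ell(x;h)+K_h\|y-x\|\quad\text{if }\|y-x\|<\min\{\delta,\delta_h\}.
$$
The choice $y=x$ proves regularity. If $K_h$ and $\delta_h$ do not depend on $h$, the same inequality and (1.1) prove calmness. Conversely, calmness and regularity give
$$
f^\ell(y;h)\le f^\circ(y;h)\le f^\circ(x;h)+M\|y-x\|=f^\ell(x;h)+M\|y-x\|
$$
for all $y$ near $x$ and all $h\in S_X$. This proves (i) and the first part of (ii).

Let $C=\partial f(x)$ be a polytope. Every linear functional on a finite-dimensional subspace of $X^*$ is the evaluation at a point of $X$, so each facet of $C$ is exposed by a unit vector. The set $S_X\cap N$ is positively thick in the Banach space $N$ by the Banach–Steinhaus theorem. By regularity (2.3) holds for $H=S_X$, and Theorem 2.4 gives calmness. The last assertion follows from the implication (b)⇒(c) with $H=X$. □

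## 3. The class $\mathcal F(x)$

A discontinuous linear functional is ℓ-stable at every point, so continuity cannot simply be deleted from Theorem 1.3. We first show that such functionals are the only obstruction, and that the constant and the neighbourhood are preserved.

**Theorem 3.1.** *Let $X$ be a normed space, $f\colon X\to\mathbb R$ an arbitrary function, $U=U(x;\delta)$ and $K\ge0$. The following are equivalent.*

(a) *$f^\ell(x;\cdot)$ is finite, and $|f^\ell(y;h)-f^\ell(x;h)|\le K\|y-x\|$ for all $y\in U$ and $h\in S_X$.*

(b) *$f=L+g$, where $L$ is a linear functional, not necessarily continuous, $g$ is Lipschitz on $U$, and $\partial g(y)\subset K\|y-x\|B_{X^*}$ for all $y\in U$.*

*In particular, $f\in\mathcal F(x)$ if and only if $f$ is ℓ-stable at $x$ and bounded from above or from below near $x$.*

*Proof.* Assume (a) and put $L=f^\ell(x;\cdot)$. This function is positively homogeneous. Lemma 2.1(ii), applied to the direction $(z-y)/\|z-y\|$ when $z\ne y$, gives
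$$
|f(z)-f(y)-L(z-y)|\le K\|z-y\|\,\rho(y,z),\quad\forall\,y,z\in U. \tag{3.1}
$$
Let $u,v\in X$. For small $t>0$ apply (3.1) to the three sides of the triangle with vertices $x$, $x+tu$ and $x+t(u+v)$. The values of $f$ cancel, and we obtain
$$
t\,|L(u)+L(v)-L(u+v)|=O(t^2)\quad\text{as } t\downarrow0.
$$
Hence $L$ is additive, and therefore linear. By (3.1) the function $g=f-L$ is Lipschitz on $U$, and $g^\circ(y;h)\le K\|y-x\|\|h\|$ for $y\in U$ and $h\in X$. This is (b).

Assume (b). By (1.2), $|g^\ell(y;h)|\le K\|y-x\|$ for $y\in U$ and $h\in S_X$. Since $f^\ell(y;h)=L(h)+g^\ell(y;h)$, we get (a).

If $f\in\mathcal F(x)$, then $f$ is bounded near $x$, and (b) holds for some $K$ and $\delta$ with $\{L\}=\partial f(x)$. Conversely, if (b) holds and $f$ is bounded from one side near $x$, then so is $L$. Thus $L$ is continuous and $f\in\mathcal F(x)$. □

We now give up the uniformity in $h$. We say that a set $H\subset X$ *tests* a class of real functions on $X$ at $x$ if every function of the class that is ℓ-stable at $x$ in each direction $h\in H$ belongs to $\mathcal F(x)$. By Theorem 3.1, such a function is then ℓ-stable at $x$.

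A function $f$ has the *Baire property near* $x$ if there are an open neighbourhood $W$ of $x$ and a meagre set $P\subset X$ such that the restriction of $f$ to $W\setminus P$ is continuous. All Borel functions have this property [11, Theorem 8.38].

**Theorem 3.2.** *Let $X$ be a normed space, $x\in X$, let $H\subset X$ be symmetric, and put $V=\operatorname{span}H$.*

(i) *$H$ tests at $x$ the functions that are lower semicontinuous near $x$ if and only if $H$ is thick in $X$. The same condition is necessary and sufficient for the class of convex Lipschitz functions.*

(ii) *$H$ tests at $x$ the functions with the Baire property near $x$ if and only if $V$ is nonmeagre in $X$.*

(iii) *$H$ tests at $x$ all functions if and only if $\dim X<\infty$ and $V=X$.*

*Proof.* Let $x=0$. In the first two steps $f$ is ℓ-stable at $0$ in each direction of $H$. As $H$ is symmetric, Lemma 2.1(ii) applies to each $h\in H$ on a suitable ball, with $c=f^\ell(0;h)$.

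*Step 1. Sufficiency in (i).* Let $H$ be thick, and hence positively thick, and let $f$ be lower semicontinuous near $0$. By Lemma 2.2, $f$ is Lipschitz near $0$. Choose $a\in\partial f(0)$ and let $h\in H$. Lemma 2.1(ii), with $y=0$ and $t<0$, gives $f^\ell(0;-h)=-f^\ell(0;h)$. By Lemma 2.1(i),
$$
\langle a,\pm h\rangle\le f^\circ(0;\pm h)\le f^\ell(0;\pm h)=\pm f^\ell(0;h).
$$
So $f^\ell(0;h)=\langle a,h\rangle$, and (2.3) holds with $C=\{a\}$. This polytope has no facets, and $N=X$. Theorem 2.4 gives $\partial f(y)\subset a+M\|y\|B_{X^*}$ for all $y$ near $0$, including $y=0$. Thus $f\in\mathcal F(0)$.

*Step 2. Sufficiency in (ii) and (iii).* In both cases $V$ is nonmeagre, so $H$ is thick. By Step 1 it is enough to prove that $f$ is continuous near $0$.

Given $h_1,\dots,h_k\in H$, we apply Lemma 2.1(ii) along polygonal lines with these directions. This yields $\Lambda,\eta>0$ such that
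$$
\Big|f\Big(y+\sum_{j=1}^kt_jh_j\Big)-f(y)\Big|\le\Lambda\sum_{j=1}^k|t_j|\quad\text{if } \|y\|<\eta \text{ and } \sum_{j=1}^k|t_j|<\eta. \tag{3.2}
$$
In case (iii) we take a basis of $X$ contained in $H$, and (3.2) gives continuity near $0$.

In case (ii) we adapt Banach's classical category argument for the continuity of homomorphisms with the Baire property. Let $A_n$ be the set of those $v\in nB_X$ for which
$$
|f(y+tv)-f(y)|\le nt\quad\text{whenever } \|y\|<1/n \text{ and } 0<t\le1/n^2 .
$$
The sets $A_n$ increase, and by (3.2) they cover $V$. Hence we can fix $n$ such that $A_n$ is nonmeagre and the restriction of $f$ to $U(0;2/n)\setminus P$ is continuous for some meagre set $P$.

Let $y_i\to y_0$, where $y_0,y_1,\dots\in U(0;1/n)$, and let $0<t\le1/n^2$. The set $\bigcup_{i\ge0}t^{-1}(P-y_i)$ is meagre, so some $v\in A_n$ lies outside it. All the points $y_i+tv$, $i\ge0$, then belong to $U(0;2/n)\setminus P$, and therefore $f(y_i+tv)\to f(y_0+tv)$. Consequently
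$$
\limsup_{i\to\infty}|f(y_i)-f(y_0)|\le2nt .
$$
Letting $t\downarrow0$, we see that $f$ is continuous on $U(0;1/n)$.

*Step 3. Necessity.* Suppose that $H$ is not thick. Then condition (c) of Theorem 2.4 fails for $C=\{0\}$. So there is a convex Lipschitz function $f\notin\mathcal F(0)$, with $\partial f(0)=\{0\}$, that is upper ℓ-stable at $0$ in each direction of $H$. For $h\in H$ and $y$ near $0$, convexity gives
$$
-K_{-h}\|y\|\le-f^\ell(y;-h)\le f^\ell(y;h)\le K_h\|y\| .
$$
Thus $f$ is ℓ-stable at $0$ in each direction of $H$. This completes (i).

If $V\ne X$, the characteristic function of $V$ is constant on every line with direction in $H$, and it is discontinuous at $0$. If $V$ is also meagre, this function has the Baire property. If $\dim X=\infty$, there is a discontinuous linear functional, and it is ℓ-stable in every direction. Finally, if $V=X$ is meagre, then $\dim X=\infty$ and every function on $X$ has the Baire property. These observations prove necessity in (ii) and (iii). □

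Theorem 3.1 and Theorem 3.2(ii) with $H=S_X$ give the following direct strengthening of Theorem 1.3.

**Corollary 3.3.** *Let $X$ be a Banach space, and let $f\colon X\to\mathbb R$ have the Baire property near $x$. The following are equivalent:*

(a) *$f$ is ℓ-stable at $x$ in each direction $h\in S_X$;*

(b) *$f$ is ℓ-stable at $x$;*

(c) *$f\in\mathcal F(x)$.*

## 4. Optimization and examples

The second-order necessary conditions [16, Proposition 6.1] and [15, Theorem 3.7] are stated for a local minimizer $x_0$ of a function $f\in\mathcal F(x_0)$ on a Banach space. The next corollary shows that they apply under either of two formally weaker assumptions.

**Corollary 4.1.** *Let $x_0$ be a local minimizer of $f\colon X\to\mathbb R$. Suppose that $f$ is ℓ-stable at $x_0$, or that $f$ is lower semicontinuous near $x_0$ and ℓ-stable at $x_0$ in each direction of a symmetric thick set. Then $f\in\mathcal F(x_0)$ and $\partial f(x_0)=\{0\}$.*

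*Proof.* The function is bounded from below near $x_0$, so $f\in\mathcal F(x_0)$ by Theorem 3.1 or by Theorem 3.2(i), respectively. Since $f^\circ(x_0;\cdot)\ge f^\ell(x_0;\cdot)\ge0$, the singleton $\partial f(x_0)$ contains $0$. □

We close with three examples. The first shows that the conditions in parts (i) and (ii) of Theorem 3.2 are different.

**Example 4.2.** Let $X=\ell_\infty$ and $H=\{\pm\chi_A;\ A\subset\mathbb N\}$. This set is thick by the Nikodým–Grothendieck boundedness theorem (see [7, p. 14] and [13]). So, for a lower semicontinuous function on $\ell_\infty$, the separate estimates (1.3) in the directions $\pm\chi_A$ already imply $f\in\mathcal F(x)$.

The span of $H$ consists of the sequences with finitely many values. It is a meagre $F_\sigma$ set, because the sequences with at most $k$ values form a closed nowhere dense set. Its characteristic function shows that $H$ does not test the Borel functions at $0$.

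On the other hand, no countable subset of an infinite-dimensional space is thick: take a functional of norm $n$ that vanishes at its first $n$ elements. For instance, the directions $\pm e_n$ do not test even the convex Lipschitz functions on $\ell_1$.

The second example shows that the restriction to polytopes is needed already in the plane.

**Example 4.3.** Let $X$ be the Euclidean plane, $C$ the closed unit disc, and $u_n=(\cos\frac1n,\sin\frac1n)$. Put $x_n^*=(1+n^{-3})u_n$ and $r_n=n^{-4}$, so that $d_n=n^{-3}$. For a unit vector $h\ne(1,0)$ we have $\lim_n\langle x_n^*,h\rangle<1$. For $h=(1,0)$ we have $\langle x_n^*,h\rangle=(1+n^{-3})\cos\frac1n<1$ for large $n$. By Lemma 2.3, the convex function
$$
f(y)=\max\Big\{\|y\|,\ \sup_n\big((1+n^{-3})\langle u_n,y\rangle-n^{-7}\big)\Big\}
$$
is upper ℓ-stable at $0$ in each direction, but $\partial f$ is not calm at $0$.

The last example shows that the Baire property in Corollary 3.3 cannot be replaced by the local boundedness that sufficed in Theorem 3.1.

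**Example 4.4.** Let $\dim X=\infty$, let $L$ be a discontinuous linear functional on $X$, and put
$$
f(y)=\|y\|^2\sin L(y).
$$
This function is bounded on bounded sets and Fréchet differentiable at $0$. Its one-sided directional derivatives exist everywhere, and
$$
|f^\ell(y;h)|\le2\|y\|\|h\|+\|y\|^2|L(h)| .
$$
Hence $f$ is ℓ-stable at $0$ in each direction. However, at every nonzero $y\in\ker L$ we have $f^\ell(y;h)=\|y\|^2L(h)$, which is unbounded on $S_X$. So $f$ is not ℓ-stable at $0$.
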